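# Scaling Laws under Structured Covariance beyond Quadratic Activations: Online SGD at Large Output Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Vural, Tong and Erdogdu proved a scaling law for online stochastic gradient descent (SGD) on quadratic networks with power-law Gaussian inputs. They conjectured that the same exponent governs an intermediate phase of training for other activations. We establish this phase for networks whose output is multiplied by a suitable factor, at least polylogarithmic in the dimension. As in their work, the second-order part of the teacher is nonnegative and aligned with the covariance. The student activation must have a positive second Hermite coefficient, and must either be even or have a nonzero first coefficient. This covers GeLU, SiLU and softplus, and also ReLU and squared ReLU when the covariance exponent is below one. For additive teachers with no linear part, a polylogarithmic training time requires only polylogarithmic width and a sample size nearly linear in the effective dimension. Teachers with a linear part or with smooth higher-order interactions are covered with output scale, width and sample size polynomial in the effective dimension. The exponent does not depend on the student activation. It equals the quadratic exponent for the standard smooth teachers and for squared ReLU, and it is strictly smaller for ReLU teachers.

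**Keywords:** scaling laws, stochastic gradient descent, anisotropic data, universality

## 1. Introduction

The loss of a trained network often decays as a power of the training budget [7]. Such laws have been proved for linear regression [9] and, with isotropic inputs, for two-layer networks whose activation is quadratic [2] or even with information exponent above two [11]. For power-law inputs, Braun et al. [3] analyze phase retrieval. Yu, Vural, Tong and Erdogdu [13] treat the teacher

$$y=\sum_{j=1}^r\lambda_j\big(\varphi_*(\theta_j\cdot x)-\mathbb E\varphi_*(\theta_j\cdot x)\big)+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),\tag{1.1}$$

where $\Sigma\theta_j=\sigma_j\theta_j$, $\lambda_j\asymp j^{-\alpha}$ and $\sigma_j\asymp j^{-\beta}$. Both their teacher and their student are quadratic. For step size $\eta=o(1/d)$ and width $m\gg\operatorname{polylog}d$, their Theorem 1 gives excess risk of order

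$$\bar t^{-\frac{2(\alpha+\beta)-1}{\alpha+2\beta}}+m^{1-2(\alpha+\beta)}\tag{1.2}$$

after $\bar t\log d/\eta$ steps. The proof fixes $\bar t$ away from the transition times and lets $d\to\infty$, so the first term dominates. On the basis of experiments with squared ReLU, they conjecture that any standard activation with a second Hermite component has an intermediate phase with this exponent.

Several works connect general activations to quadratic models. Bai and Lee [1] and Nichani et al. [10] couple wide networks to their second-order expansions, using randomization or regularization. Li et al. [8] show, for isotropic inputs, that a variant of gradient descent fits the low-order Hermite components first. Ziyin et al. [15] derive a quadratic normal form for smooth models near the origin. Zhou et al. [14] describe the dynamics before specialization through a Gaussian closure. Defilippis et al. [5] prove that statistical rates are universal over a class of multi-index targets. To our knowledge, none of these gives (1.2) for SGD with a non-quadratic activation.

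The obstacle is that features grow exponentially from tiny initial values. An approximation error that is small in absolute terms can therefore still change when a feature appears. This leaves the following question:

*Does plain online SGD on anisotropic data follow the quadratic risk curve when the activation is not quadratic?*

### 1.1. Our contributions

We keep the alignment condition of [13] and multiply the student's output by a factor $a\ge\operatorname{polylog}d$. For a quadratic student this is only a change of variables. Let $r_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|_2$.

1. **Risk trajectory.** For the activations in Assumption 2, Theorem 1 identifies the predictor along the SGD trajectory. The bound is non-asymptotic and holds through the transitions. Under (3.2), the horizon may be as large as a small power of $d$.
2. **Scaling exponents.** Corollary 2 gives a two-sided power law for the risk above the plateau formed by the teacher's components of degree three and higher. The exponent is the conjectured one for GeLU, SiLU, softplus and squared ReLU teachers. It is smaller for ReLU teachers.
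3. **Width and sample size.** Over polylogarithmic horizons, additive teachers with no linear part need width $\operatorname{polylog}d$ and $\tilde O(r_{\rm eff})$ samples. General teachers, including non-additive ones, need $a$, the width and the sample size to be polynomial in $r_{\rm eff}$. Non-smooth students require $\beta<1$.

## 2. Problem Setting

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $\Sigma$ has nonincreasing eigenvalues $\sigma_j\asymp j^{-\beta}$ with $\beta>0$. The algorithm is rotation equivariant, so we take $\Sigma$ diagonal and put $g=\Sigma^{-1/2}x$. Labels are $y=f_*(g)+\epsilon$, with independent centered noise $\epsilon$. We write $P_{\ge3}$ for the projection onto Hermite degrees three and higher, and $Z$ for a standard normal variable.

**Assumption 1 (Spectral alignment).** *The teacher is $f_*=\sum_j\psi_j(g_j)+h(g)$, where $\mathbb E\psi_j(Z)=0$, $h=P_{\ge3}h$, and*
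$$\textstyle\sum_j\mathbb E\psi_j'(Z)^2+\mathbb E\|\nabla^3h\|_F^2\le C,\qquad \|y\|_{L^p}\le(Cp)^C\quad(p\ge2).$$
*Set $\ell_j=\mathbb E[\psi_j(Z)Z]$ and $s_j=\mathbb E[\psi_j(Z)(Z^2-1)]$. We require $s_j\ge0$.*

The model (1.1) has $h=0$. The assumption also admits any centered target with three square-integrable derivatives and the stated moments, provided $\mathbb E\nabla^2f_*$ is diagonal and positive semidefinite.

**Student network.** The student has width $m$ and output scale $a$:
$$\hat y(x)=\frac am\sum_{i=1}^m\varphi(w_i\cdot x)-b.$$
It is initialized with independent $w_i\sim\mathcal N(0,\nu I_d)$ and $b\sim\mathcal N(0,1)$. Let $\rho^2=\nu\operatorname{tr}\Sigma$, and define
$$\mu_p(\tau)=\tau^{-p/2}\,\mathbb E[\varphi(\sqrt\tau Z)\mathrm{He}_p(Z)],\qquad \mu_p=\mu_p(\rho^2).$$

**Assumption 2 (Activation).** *The function $\varphi$ is locally Lipschitz, $\varphi'$ has polynomial growth, and $\mu_2\ge c$. Either $\varphi$ is even or $|\mu_1|\ge c$. In addition, one of the following holds:*

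*(i) $c\le\rho^2\le C$;*

*(ii) $\rho^2\le C$, and $\varphi\in C^4$ with derivatives of polynomial growth.*

We measure performance by $\mathcal R=\mathbb E_x(f_*-\hat y)^2$, which is twice the excess risk. Constants $c,C$ depend only on $\beta$, $\varphi$ and the constants in these assumptions.

## 3. Main Result: Risk characterization for general activations

### 3.1. Online vanilla SGD

At each step we draw a fresh sample and update

$$w_i\leftarrow w_i+\eta\,(y-\hat y(x))\,\varphi'(w_i\cdot x)\,x,\qquad b\leftarrow b-\frac\eta\delta\,(y-\hat y(x)).\tag{SGD}$$

This is the two-timescale algorithm of [13], with the factor $a/m$ absorbed into the step size. Step $n$ corresponds to time $t=\eta n$. Define

$$\dot q_j=2\mu_2\sigma_j(s_j-q_j)q_j,\qquad q_j(0)=a\nu\mu_2\sigma_j,$$
$$f_t(g)=\sum_j\ell_j\big(1-e^{-a\mu_1^2\sigma_jt}\big)g_j+\frac12\sum_jq_j(t)(g_j^2-1).\tag{3.1}$$

A single parameter $\Lambda$ sets the horizon, the accuracy and the confidence.

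**Theorem 1.** *Let Assumptions 1 and 2 hold, and set $C_1=13+4/\beta$. There is a constant $C_0$ with the following property. Suppose that $\Lambda\ge C_0+\log(dm/\eta)$ and*

$$\Lambda^{C_0}\le a\le\Lambda^{C_1}\nu^{-1/2},\quad \nu\operatorname{tr}\Sigma^2\le\Lambda^{-C_0},\quad m\ge a^4,\quad \eta\le\nu a^{-6},\quad \eta a^4\le\delta\le a^{-3}.\tag{3.2}$$

*Suppose also that one of the following holds:*

*(a) $h=0$ and $\ell=0$;*

*(b) $h=0$ and $a\ge\Lambda^{C_0}\nu^{-1/3}$;*

*(c) $a=\Lambda^{C_1}\nu^{-1/2}$.*

*Then, with probability at least $1-e^{-\Lambda}$, every step with $a^{-2}\le t\le\Lambda$ satisfies $\|\hat y_n-f_t\|_{L^2}\le\Lambda^{-3}$. Consequently,*

$$\mathcal R_n=\sum_j\ell_j^2e^{-2a\mu_1^2\sigma_jt}+\frac12\sum_j\big(s_j-q_j(t)\big)^2+\|P_{\ge3}f_*\|_{L^2}^2+O(\Lambda^{-3}).\tag{3.3}$$

The three terms in (3.3) describe a fast linear phase, a quadratic phase, and a plateau that persists throughout the horizon.

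**Corollary 2.** *Suppose in addition that $s_j\asymp j^{-\gamma}$ for $j\le r$, that $s_j=0$ for $j>r$, and that $|\ell_j|\le Cj^{-\gamma'}$, where $\gamma,\gamma'>1/2$. If $\varphi$ is even, suppose $\ell=0$. Let $L=\log\frac1{a\nu}$, and allow all constants to depend on these additional conditions. On the event of Theorem 1,*

$$\mathcal R_n-\|P_{\ge3}f_*\|_{L^2}^2\asymp(t/L)^{-\frac{2\gamma-1}{\gamma+\beta}}\qquad\text{for }L\le t\le\min\{\Lambda,\ cLr^{\gamma+\beta}\}.$$

**Remark 3.**

- *Resources.* For $\beta<1$, take $\nu=1/\operatorname{tr}\Sigma$. Then $L\asymp\log d$, and for large $d$ any $\Lambda\in[\log^2d,d^c]$ is admissible. Up to factors $\Lambda^{O(1)}$, the costs are as follows.

| Teacher | Output scale | Width | Samples |
|---|---|---|---|
| (a) additive, no linear part | $1$ | $1$ | $r_{\rm eff}$ |
| (b) additive | $r_{\rm eff}^{1/3}$ | $r_{\rm eff}^{4/3}$ | $r_{\rm eff}^3$ |
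| (c) general | $r_{\rm eff}^{1/2}$ | $r_{\rm eff}^2$ | $r_{\rm eff}^4$ |

- *Fast spectral decay.* For $\beta\ge1$ and smooth $\varphi$, take $\nu$ to be a large negative power of $\Lambda$. All costs are then $\Lambda^{O(1)}$.
- *The quadratic case.* For $\varphi(z)=z^2$, dividing the weights by $\sqrt a$ turns the network and initialization of [13] into ours, with $\nu=1/(ad)$ and $L=\log d$. Case (a) therefore contains their Theorem 1, up to polylogarithmic factors in the conditions on $m$, $\eta$ and $\delta$.
- *Comparison with normalized dynamics.* Theorem 4 of [13] reaches $\tilde O(r_{\rm eff})$ samples using a Stiefel constraint, a refitting stage and width $d/\operatorname{polylog}d$. Case (a) needs none of these, but uses a larger initialization than their vanilla SGD.

### 3.2. Scope of universality

GeLU, SiLU, softplus and ReLU satisfy $\varphi(z)-\varphi(-z)=z$, so $\mu_1=1/2$. Their even parts increase with $|z|$, so
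$$\mu_2(\tau)=\tau^{-1/2}\,\mathbb E[Z\varphi'(\sqrt\tau Z)]>0.$$
The first three also have $\varphi''(0)>0$. Squared ReLU has $\mu_1(\tau)\asymp\sqrt\tau$ and $\mu_2(\tau)=1$. All five therefore satisfy Assumption 2(i), and the first three also satisfy 2(ii).

For the teacher (1.1), $s_j$ equals $\lambda_j\sigma_j$ times the coefficient $\mu_2(\sigma_j)$ of $\varphi_*$. The conditions in the next table make $\sum_j\mathbb E\psi_j'(Z)^2$ bounded. With sub-Gaussian noise, the moment bound on $y$ then follows from Burkholder's inequality.

| Teacher activation $\varphi_*$ | Condition | $\gamma$ | Exponent |
|---|---|---|---|
| $z^2$, $\log\cosh z$, squared ReLU | $2\alpha+2\beta>1$ | $\alpha+\beta$ | $\frac{2\alpha+2\beta-1}{\alpha+2\beta}$ |
| GeLU, SiLU, softplus | $2\alpha+\beta>1$ | $\alpha+\beta$ | $\frac{2\alpha+2\beta-1}{\alpha+2\beta}$ |
| absolute value, ReLU | $2\alpha+\beta>1$ | $\alpha+\beta/2$ | $\frac{2\alpha+\beta-1}{\alpha+3\beta/2}$ |

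The last row differs because low-variance directions probe $\varphi_*$ near its kink. This difference disappears as $\beta\to0$.

Two further extensions fail for reasons of approximation alone.

**Proposition 4.** *Let the teacher be (1.1) with $\varphi_*(z)=z^2$. The following bounds hold for all weights and biases.*

*(i) If $\varphi$ is bounded, then $\mathcal R\ge c(a)>0$, uniformly in $m$ and $d$.*

*(ii) If $\varphi$ is ReLU, then $\mathcal R\ge cm^{-4}$.*

By (i), Corollary 2 cannot hold for all admissible activations at a fixed output scale. By (ii), the width exponent in (1.2) does not extend to ReLU students when $\alpha+\beta>5/2$.

## 4. Conclusion

At a large output scale, online SGD on power-law Gaussian data first fits the linear part of an aligned teacher, and then fits its quadratic part along explicit logistic curves. The student activation enters this trajectory only through $\mu_1$ and $\mu_2$.

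**Remaining cases.** We do not settle the conjecture of [13] at the mean-field scale $a=1$ with their initialization. In our regime each neuron moves little, even though its relevant coordinates grow by large factors. We also do not describe the later phase in which higher-degree components may be learned. The powers of $r_{\rm eff}$ in cases (b) and (c) are not claimed to be optimal.

## Appendix A. Preliminaries for Proofs

**Proof organization.** This appendix computes the drift, controls the initialization and proves a deterministic stability lemma. Appendix B proves Theorem 1. Appendices C and D prove Corollary 2 and Proposition 4.

The split into a fast block and a rest block, and the comparison with logistic curves, follow [13]. Hermite expansions of the loss go back to [6, 8], and the output scale as a control parameter to [4]. The additional work here is to bound the non-quadratic forces relative to each growing coordinate, and to separate the coordinates with a Gram determinant.

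**Additional notation.** We write $X\lesssim Y$ or $X=\tilde O(Y)$ when $|X|\le\Lambda^CY$ with $C$ independent of $C_0$. The constant $C_0$ is chosen last. Put
$$\varepsilon=\Lambda^{-C_0/2},\qquad\zeta=\varepsilon^{-1/4}/a.$$
In each of the cases (a)–(c),

$$a^{-1/2}\le\varepsilon,\quad\sqrt{\nu\operatorname{tr}\Sigma^2}\le\varepsilon,\quad\sqrt\nu\lesssim\frac1a,\quad\zeta\le\frac{\varepsilon^{3/4}}{\sqrt a},\quad\frac{|\ell|}{a^{3/2}}\lesssim\varepsilon\sqrt\nu.\tag{A.1}$$

Indices $i,l$ denote neurons, and $j,j'$ denote coordinates. Brackets $\langle\cdot\rangle$ average over neurons, and $\|\omega\|^2=\langle\omega_i^2\rangle$ for $\omega\in\mathbb R^m$. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$. Set
$$u_i=\Sigma^{1/2}w_i,\quad G_{il}=u_i\cdot u_l,\quad\tau_i=G_{ii},\quad S=\operatorname{diag}(s_j),\quad B_j=\|\psi_j'\|_{L^2}.$$
Then $|\ell_j|,s_j\le B_j$. With expectations over a fresh sample, define
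$$e=\mathbb E[y-\hat y],\qquad R=\mathbb E[(y-\hat y)g]=\ell-a\langle\mu_1(\tau_i)u_i\rangle,$$
$$D_i=\mathbb E[(y-\hat y)\varphi'(u_i\cdot g)g],\qquad H(u)=\|\nabla^3h[u,u,\cdot]\|_{L^2}.$$
The expected increment of $u_i$ is $\eta\Sigma D_i$.

The *fast block* consists of the $k\le C\Lambda^{1/\beta}$ coordinates with $\sigma_j\ge1/\Lambda$. The others form the *rest block*. Superscripts $\mathrm f$ and $\mathrm r$ denote the restrictions to these blocks, and a superscript $0$ denotes an initial value.

Each $q_j$ moves monotonically from $q_j(0)\lesssim1/a$ toward $s_j$. Its equation gives, for $t'\le t\le\Lambda$,

$$q_j(t')\le2q_j(t)\le C,\qquad q_j(t)\le Cq_j(0)\ \ (j>k),\qquad\textstyle\sum_jq_j(0)^2\lesssim\varepsilon^2.\tag{A.2}$$

Let $R_n^*=(I-\eta a\mu_1^2\Sigma)^n\ell$. The mean neuron is treated according to the parity of $\varphi$.

- If $\varphi$ is not even, set $\bar u=\langle u_i\rangle$ and $u_n^*=(\ell-R_n^*)/(a\mu_1)$. Let $\Pi$ subtract the average over neurons.
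- If $\varphi$ is even, set $\bar u=u^*=0$ and let $\Pi$ be the identity. Here $\mu_1(\tau)=\mu_3(\tau)=0$ for all $\tau$.

In both cases put $v_i=u_i-\bar u$ and $\pi=\bar u-u^*$. Write $V_j=(v_{ij})_{i\le m}$ for the $j$-th row. Note that $|u^*|\le C|\ell|/a$.

Initial transients are measured by
$$\chi_n=a(1-\eta/\delta)^n+\mathbf 1\{\varphi\text{ not even}\}\,\|\Sigma(I-\eta a\mu_1^2\Sigma)^n\|_{\rm op}.$$
The second term is at most $C\min\{1,1/(a\eta n)\}$. Hence

$$\textstyle\eta\sum_{n\le\Lambda/\eta}\chi_n\lesssim1/a.\tag{A.3}$$

**Lemma 5 (Drift).** *Let $\mathcal I=[\rho^2/2,2\rho^2]$ under Assumption 2(i), and $\mathcal I=(0,\rho^2+1]$ under 2(ii). On $\mathcal I$, the functions $\mu_1,\dots,\mu_4$ are bounded and $\mu_1,\mu_2$ are Lipschitz. If every $\tau_i$ lies in $\mathcal I$, then*

$$D_i=\mu_1(\tau_i)R+\big(\kappa_i+\mu_2(\tau_i)S\big)u_i-\langle K_{il}u_l\rangle_l+T_i+T_i',\tag{A.4}$$

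*where $|T_{ij}|\le CB_ju_{ij}^2$, $|T_i'|\le CH(u_i)$, and*
$$K_{il}=a\mu_2(\tau_i)\mu_2(\tau_l)G_{il}+O(aG_{il}^2),$$
$$\kappa_i=\mu_2(\tau_i)e+\mu_3(\tau_i)\,R\cdot u_i+O\Big(\sum_jB_ju_{ij}^2+a\langle G_{il}^2\rangle_l+H(u_i)\Big).$$
*Moreover, $\|P_{\ge3}\hat y\|_{L^2}^2\le Ca^2\langle|G_{il}|^3\rangle_{i,l}$.*

**Proof.** The orthonormal Hermite coefficients of $\varphi(\sqrt\tau\,\cdot)$ are $\hat\varphi_p=\mu_p(\tau)\tau^{p/2}/\sqrt{p!}$. Put $A_p^2=\sum_{p'\ge p}p'\hat\varphi_{p'}^2$. We claim that $A_p\le C\tau^{p/2}$ for $1\le p\le4$.

Under (i), this follows from $A_p^2\le\tau\,\mathbb E\varphi'(\sqrt\tau Z)^2$ and $\tau\asymp1$. Under (ii), it follows from $A_p^2\le\tau^p\,\mathbb E\varphi^{(p)}(\sqrt\tau Z)^2$. The claim bounds $\mu_1,\dots,\mu_4$. The heat equation $\partial_\tau\mu_p=\mu_{p+2}/2$ then gives the Lipschitz bounds.

Consider a ridge function $\psi(u'\cdot g)$. Let $\tau'=|u'|^2$, and define $\mu_p^\psi,\hat\psi_p,A_p^\psi$ at variance $\tau'$. Put $\tau=|u|^2$, $G=u\cdot u'$ and $\varrho=G/\sqrt{\tau\tau'}$. For polynomials, Gaussian integration by parts and Hermite orthogonality give

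$$\mathbb E[\psi(u'\cdot g)\varphi'(u\cdot g)g]=u\sum_{p\ge0}\frac{\mu_{p+2}(\tau)\mu_p^\psi G^p}{p!}+u'\sum_{p\ge1}\frac{\mu_p(\tau)\mu_p^\psi G^{p-1}}{(p-1)!}.$$

The $p$-th terms of the two sums equal
$$\tau^{-1}\sqrt{(p+1)(p+2)}\,\hat\varphi_{p+2}\hat\psi_p\varrho^p\qquad\text{and}\qquad p\,\hat\varphi_p\hat\psi_p\varrho^{p-1}/\sqrt{\tau\tau'}.$$
By Cauchy–Schwarz, both sides are continuous in the Gaussian Sobolev norms of order one. The identity therefore extends by density.

The terms with $p\ge2$ in the first sum total at most
$$C\varrho^2A_4A_2^\psi/\tau\le CG^2A_2^\psi/\tau'.$$
The terms with $p\ge3$ in the second sum total at most
$$\varrho^2A_3A_3^\psi/\sqrt{\tau\tau'}\le CG^2A_3^\psi/\tau'^{3/2}.$$
For a student neuron, both bounds are at most $CG_{il}^2$. For $\psi_j(g_j)$, both are at most $CB_ju_{ij}^2$. The remaining terms, together with the bias, give the explicit terms of the lemma.

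For $h$, let $\hat u=u/|u|$ and $\psi(z)=\mathbb E[h\mid\hat u\cdot g=z]$. Integration by parts gives $u$ times the first sum with $u'=\hat u$, plus $\mathbb E[\nabla h\,\varphi'(u\cdot g)]$. Since $\psi$ has only degrees at least three, $\|\psi'\|_{L^2}\le\|\psi'''\|_{L^2}\le H(u)/\tau$. The sum is thus at most $CA_4H(u)/\tau^2\le CH(u)$.

Every derivative of $h$ in a unit direction has only degrees at least two. By the same argument, its conditional expectation given $\hat u\cdot g$ has norm at most $H(u)/\tau$. The part of $\varphi'(u\cdot g)$ in those degrees has norm $A_3/\sqrt\tau\le C\tau$. This bounds $T_i'$.

Finally, the inner product of the $P_{\ge3}$ parts of two neurons is at most $|\varrho|^3A_3(\tau_i)A_3(\tau_l)\le C|G_{il}|^3$. ∎

**Lemma 6 (Initialization).** *With probability at least $1-e^{-2\Lambda}$, we have $|b^0|\le\Lambda$, and the following hold for all indices, all $\omega\in\mathbb R^m$ and all $n\le\Lambda/\eta$.*

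1. *$|u_{ij}^0|\le C\sqrt{\Lambda\nu\sigma_j}$ and $\langle u_{ij}^0\rangle\lesssim\sqrt{\nu\sigma_j/m}$. For $j,j'\le k$, $\langle u_{ij}^0u_{ij'}^0\rangle=\nu\sigma_j\mathbf 1_{j=j'}+\tilde O(\nu/\sqrt m)$.*
2. *$u_i^{0,\mathrm r}\cdot u_l^{0,\mathrm r}=\rho^2\mathbf 1_{i=l}+\tilde O(\varepsilon/a)$ and $|\langle\omega_iu_i^0\rangle|\lesssim\|\omega\|/a$.*
3. *$R_n^{*,\mathrm r}\cdot u_i^{0,\mathrm r}\lesssim1/a$ and $u_n^{*,\mathrm r}\cdot u_i^{0,\mathrm r}\lesssim a^{-2}$.*
4. *$H(u_i^0)\lesssim\varepsilon/a$ and $\|\nabla^3h[u_i^0,\cdot,\cdot]\|_{L^2}\lesssim1/a$.*

*In particular, $|\Sigma u_i^0|\lesssim\varepsilon$, $|Su_i^0|\lesssim1/a$ and $|\bar u^0|\lesssim a^{-2}$.*

**Proof.** A Gaussian polynomial $P$ of degree at most four satisfies $\|P\|_{L^p}\le p^2\|P\|_{L^2}$. Taking $p=10\Lambda$ gives $P\lesssim\|P\|_{L^2}$ outside probability $e^{-10\Lambda}$. Together with the Gaussian tail bound and (A.1), this proves items 1 and 3.

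The centered inner products in item 2 have $L^2$ norm at most $C\nu\sqrt{\operatorname{tr}\Sigma^2}\lesssim\varepsilon/a$. Removing the fast block changes their means by at most $Ck\nu\lesssim\varepsilon/a$.

For item 4, apply the polynomial bound to the squares of the two quantities. Their means are at most $C\nu^2\operatorname{tr}\Sigma^2$ and $C\nu$, and their $L^1$ and $L^2$ norms are comparable.

Chevet's inequality and Gaussian concentration [12] bound the operator norm of the matrix $(u_1^0,\dots,u_m^0)$ by $C\sqrt\nu(\sqrt m+\sqrt{\operatorname{tr}\Sigma}+\sqrt\Lambda)$, outside probability $e^{-10\Lambda}$. Dividing by $\sqrt m$ gives the second part of item 2. The union bound involves at most $e^{4\Lambda}$ events. ∎

**Lemma 7 (Stability under relative errors).** *Let $X_1,\dots,X_k:[0,t_*]\to\mathbb R^m$ be Lipschitz, with $t_*\le\Lambda$. Set $M_{jj'}=a\mu_2\langle X_jX_{j'}\rangle$. Suppose that, almost everywhere,*
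$$\dot X_j=\mu_2\sigma_j\Big(s_jX_j-\sum_{j'\le k}M_{jj'}X_{j'}+E_j\Big),\qquad|E_j|_\infty\le\xi(t)\|X_j\|.$$
*Suppose also that*
$$\int_0^{t_*}\xi\le\Xi,\qquad\bigg|\frac{M_{jj'}(0)}{\sqrt{q_j(0)q_{j'}(0)}}-\mathbf 1_{j=j'}\bigg|\le\Xi,\qquad k^2\Lambda\Xi\le c,$$
*for a small enough $c$. Then $|\log(M_{jj}/q_j)|\le Ck\Xi$, and $M_{jj'}^2\le Ck\Xi$ for $j\ne j'$. Moreover, $\max_j|X_j|_\infty/\|X_j\|$ stays below twice its initial value.*

**Proof.** Define
$$Q_j=M_{jj},\qquad\Gamma_j=\sum_{j'\ne j}M_{jj'}^2/Q_j,\qquad\Phi=\sum_j\log Q_j-\log\det M.$$
Hadamard's inequality gives $\Phi\ge0$, and the initial condition gives $\Phi(0)\le Ck\Xi$. We argue up to the first time at which $\Phi=1$. Direct differentiation yields

$$\tfrac{d}{dt}\log Q_j=2\mu_2\sigma_j\big(s_j-Q_j-\Gamma_j+O(\xi)\big).\tag{A.5}$$

Let $X^j$ be the dual basis in the span of the rows, so that $\langle X^jX_{j'}\rangle=\mathbf 1_{j=j'}$. Hadamard's inequality for the minor omitting $j$ gives $\|X^j\|^2\|X_j\|^2\le e^\Phi$. Therefore
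$$\tfrac d{dt}\log\det M=2\sum_j\langle X^j\dot X_j\rangle=2\mu_2\sum_j\sigma_j\big(s_j-Q_j+O(\xi)\big).$$
Subtract this from the sum of (A.5) over $j$. The growth terms cancel, leaving

$$\Phi(t)+2\mu_2\int_0^t\sum_j\sigma_j\Gamma_j\le Ck\Xi.\tag{A.6}$$

In particular, $\Phi$ never reaches $1$.

The derivative of $\log(Q_j/q_j)$ is $-2\mu_2\sigma_j(Q_j-q_j)+O(\sigma_j\Gamma_j+\xi)$. Its first term always points toward zero, so (A.6) gives $|\log(Q_j/q_j)|\le Ck\Xi$. Hence $Q_j\le C$.

The squared sine of the angle between $X_j$ and the span of the other rows is at least $e^{-\Phi}$. Thus $M_{jj'}^2\le Q_jQ_{j'}\Phi\le Ck\Xi$.

Finally, let $\hat X_j=X_j/\|X_j\|$ and $z=\max_j|\hat X_j|_\infty\ge1$. With the error measured in the sup norm,
$$\tfrac d{dt}\hat X_j=\mu_2\sigma_j\Big(\Gamma_j\hat X_j-\sum_{j'\ne j}M_{jj'}\sqrt{Q_{j'}/Q_j}\,\hat X_{j'}+O(\xi z)\Big).$$
The right side has sup norm at most $C\sigma_j(\Gamma_j+\sqrt{k\Gamma_j}+\xi)z$. Grönwall's inequality, Cauchy–Schwarz and (A.6) give $z(t)\le z(0)\exp(Ck\sqrt{\Lambda\Xi})\le2z(0)$. ∎

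## Appendix B. SGD comparison proof

### B.1. Localization and noise

Condition on an initialization that satisfies Lemma 6. Put
$$\Delta_i=v_i^{\mathrm r}-v_i^{0,\mathrm r},\qquad Y_j=\sqrt{q_j(t)/a}+|\ell|/a\quad(j\le k).$$
Consider the following conditions, for all $i,l$ and all $j\le k$.

- **(L1)** $q_j/2\le a\mu_2\|V_j\|^2\le2q_j$ and $|V_j|_\infty\le\Lambda\|V_j\|$.
- **(L2)** $|\Delta_i|\le\zeta$ and $|u_l^{0,\mathrm r}\cdot\Delta_i|\le\sqrt\varepsilon/a$.
- **(L3)** $|\pi_j|\le Y_j/\sqrt a$ and $|\pi^{\mathrm r}|\le a^{-3/2}$.
- **(L4)** $|e|\le\Lambda a$.

They hold at $n=0$. Let $n_*$ be the first step at which one of them fails, capped at $\lfloor\Lambda/\eta\rfloor$. Using only the steps $n<n_*$, we will show that all four hold at $n_*$.

**Lemma 8.** *At any step where (L1)–(L3) hold, we have the following bounds, for $j\le k$:*

$$\|V_j\|^2\ge\frac\nu{4\Lambda},\qquad|u_{ij}|\lesssim Y_j\lesssim\min\{a^{-1/2},\ \varepsilon\sqrt a\,\|V_j\|\},\qquad|\bar u|\lesssim\frac1a,\tag{B.1}$$

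$$|u_i^{\mathrm r}-u_i^{0,\mathrm r}|\lesssim\zeta,\qquad|u_i^{\mathrm r}|_\infty\lesssim\zeta,\qquad|\langle\omega_iu_i^{\mathrm r}\rangle|\lesssim\zeta\|\omega\|,\tag{B.2}$$

$$u_i^{\mathrm r}\cdot u_l^{\mathrm r}=\rho^2\mathbf 1_{i=l}+\tilde O(\sqrt\varepsilon/a),\qquad u_i^{\mathrm f}\cdot u_l^{\mathrm f}=v_i^{\mathrm f}\cdot v_l^{\mathrm f}+\tilde O(a^{-3/2}),\qquad u_i\cdot\bar u\lesssim a^{-3/2},\tag{B.3}$$

$$\mu_p(\tau_i)-\mu_p\lesssim\frac1a\ \ (p=1,2),\qquad a\|G_{i\cdot}\|\lesssim1,\qquad\|K_{i\cdot}-a\mu_2^2G_{i\cdot}\|\lesssim\frac1a,\tag{B.4}$$

$$H(u_i)\le Ck\Lambda^2/a,\qquad H(u_i)\le Ck\Lambda^{3-C_1}\|V_j\|.\tag{B.5}$$

**Proof.** The bounds (B.1) follow from (L1), (L3), (A.1) and (A.2). Next, write
$$u_i^{\mathrm r}-u_i^{0,\mathrm r}=\Delta_i+u^{*,\mathrm r}+\pi^{\mathrm r}-\bar u^{0,\mathrm r}.$$
Together with Lemma 6, this gives (B.2).

The inner product of this displacement with $u_l^{0,\mathrm r}$ is $\tilde O(\sqrt\varepsilon/a)$, by (L2), (L3) and Lemma 6(3). The product of two displacements is $\tilde O(\zeta^2)=\tilde O(\varepsilon/a)$. This proves the first part of (B.3). The second part follows from (B.1). For the third, use (B.1) on the fast block, and use $u_i^{\mathrm r}\cdot u^{*,\mathrm r}\lesssim\zeta/a$ and (L3) on the rest block.

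It follows that $G_{il}=\rho^2\mathbf 1_{i=l}+\tilde O(1/a)$, so Lemma 5 applies. The entries of $K-a\mu_2^2G$ are $\tilde O(1/a)$ off the diagonal and $O(a)$ on it. Since $m\ge a^4$, this gives (B.4).

Finally, $|v_i^{\mathrm f}|^2\le Ck\Lambda^2/a$ by (L1). Every other part of $u_i-u_i^0$ is $\tilde O(\zeta)$, hence at most $a^{-1/2}$ for large $C_0$. Expanding $\nabla^3h[u_i,u_i,\cdot]$ around $u_i^0$ and using Lemma 6(4) gives the first bound in (B.5). The second is trivial if $h=0$. Otherwise we are in case (c), where $1/a=\Lambda^{-C_1}\sqrt\nu$, and it follows from (B.1). ∎

Write the iteration as
$$u_{i,n+1}=u_{i,n}+\eta\Sigma D_{i,n}+N_{i,n+1}-N_{i,n}\qquad(n<n_*),$$
where $N_i$ is a martingale started at zero and stopped at $n_*$. For $n<n_*$, we have $|u_i|\le C$. The residual $y-\hat y$ and its products with $\varphi'(u_i\cdot g)g_j$ then have conditional $L^p$ norms at most $(Cp)^C\Lambda a$.

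Burkholder's inequality states that martingale differences $d_n$ satisfy $\|\sum d_n\|_{L^p}\le p(\sum\|d_n\|_{L^p}^2)^{1/2}$ for $p\ge2$. Apply it with $p=10\Lambda$ and take a union bound. Outside probability $e^{-2\Lambda}$, for all $n\le n_*$,

$$|N_{ij,n}|\lesssim\sigma_ja\sqrt\eta\le\sigma_j\sqrt\nu\,a^{-2},\qquad|N_{i,n}|\lesssim a^{-2},\tag{B.6}$$

$$\frac\eta\delta\sum_{n'<n}\Big(1-\frac\eta\delta\Big)^{n-1-n'}\big((y-\hat y)_{n'}-e_{n'}\big)\lesssim a\sqrt{\eta/\delta}\le\frac1a.\tag{B.7}$$

The rest of the proof is deterministic.

### B.2. Bias tracking

Let $U=(u_i)_i$ and $\mathsf m(U)=a\langle\mathbb E\varphi(u_i\cdot g)\rangle$, so that $e=b-\mathsf m(U)$. On bounded sets, $\mathsf m$ is $Ca$-Lipschitz for the norm $\max_i|u_i|$. By (B.6), the quantity $\tilde e=b-\mathsf m(U-N)$ differs from $e$ by $\tilde O(1/a)$.

Bessel's inequality gives $|D_i|\lesssim a$. Hence $\mathsf m(U-N)$ changes by $\tilde O(\eta a^2)$ in one step, and
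$$\tilde e_{n+1}=\Big(1-\frac\eta\delta\Big)\tilde e_n-\frac\eta\delta\big((y-\hat y)_n-e_n\big)+\frac\eta\delta\,\tilde O\Big(\frac1a+\delta a^2\Big).$$
Since $|e_0|\le Ca$ and $\delta\le a^{-3}$, (B.7) gives

$$|e_n|\le Ca(1-\eta/\delta)^n+\tilde O(1/a)\qquad(n\le n_*).\tag{B.8}$$

Thus (L4) holds at $n_*$.

### B.3. Tracking the linear part

Suppose $\varphi$ is not even, and put $\omega_i=\mu_1(\tau_i)-\mu_1\lesssim1/a$. Then

$$R=R^*-a\mu_1\pi-a\langle\omega_iu_i\rangle.\tag{B.9}$$

Condition (L3) gives $|R|\lesssim1$. Lemma 5 and (B.8) then give the preliminary bound $\kappa_i\lesssim1+\chi_n$.

We have $u_{n+1}^*-u_n^*=\eta\mu_1\Sigma R_n^*$. Averaging the iteration therefore shows that $\pi-\langle N_i\rangle$ has increments $\eta\Sigma(F_n-a\mu_1^2\pi_n)$, where
$$F=-a\mu_1\langle\omega_iu_i\rangle+\langle\omega_i\rangle R+\langle D_i-\mu_1(\tau_i)R\rangle.$$

Insert (A.4). Apart from $\langle\omega_i\rangle R$ and $\langle T_i+T_i'\rangle$, every term of $F$ is a weighted average of the $u_i$, possibly multiplied by $S$. By (B.4), the weights have norm $\tilde O(1+\chi_n)$. These terms are bounded by (B.1) and (B.2).

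The two exceptional terms are $\tilde O(Y_j)$ in a fast coordinate, by (B.9), (L3) and (B.5). On the rest block they are $\tilde O(1/a)$. Hence
$$F_j\lesssim(1+\chi_n)Y_j\quad(j\le k),\qquad|F^{\mathrm r}|\lesssim(1+\chi_n)\zeta.$$

Solving the recursion gives
$$\pi_n-\langle N_{i,n}\rangle=(I-\eta a\mu_1^2\Sigma)^n\bar u^0+\eta\sum_{n'<n}\Sigma(I-\eta a\mu_1^2\Sigma)^{n-1-n'}\big(F_{n'}-a\mu_1^2\langle N_{i,n'}\rangle\big).$$
Apply (A.3) to the kernel and, separately, to the transient part of $F$. Each application gains a factor $1/a$. By (A.2), earlier values of $Y_j$ are at most twice its current value. With (B.6) and Lemma 6(1), we obtain
$$\pi_j\lesssim Y_j/a,\qquad|\pi^{\mathrm r}|\lesssim\zeta/a\qquad(n\le n_*).$$
Thus (L3) holds at $n_*$.

For $n<n_*$, (B.9) now gives

$$R_j-R_j^*\lesssim Y_j,\qquad R_j^*\lesssim|\ell|\chi_n\quad(j\le k),\qquad|(R-R^*)^{\mathrm r}|\lesssim\zeta.\tag{B.10}$$

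Also $R^{*,\mathrm r}\cdot u_i^{\mathrm r}\lesssim\zeta$, by Lemma 6(3) and (B.2). Hence $R\cdot u_i\lesssim\zeta+\chi_n$. Moreover,
$$\sum_jB_ju_{ij}^2\le C|u_i^{\mathrm f}|^2+C|u_i^{\mathrm r}|_\infty|u_i^{\mathrm r}|\lesssim\zeta.$$
Lemma 5 therefore gives

$$\kappa_i\lesssim\zeta+\chi_n.\tag{B.11}$$

If $\varphi$ is even, then $\pi=0$ and $R=R^*$, and $R$ does not enter the drift. So (L3) and (B.11) hold in that case too.

### B.4. Rest-block reduction

In both parity cases,

$$\langle K_{il}u_l\rangle_l=a\mu_2^2\langle G_{il}v_l\rangle_l+a\mu_2^2(u_i\cdot\bar u)\bar u+\langle(K_{il}-a\mu_2^2G_{il})u_l\rangle_l.\tag{B.12}$$

Apply $\Pi$ to (A.4), which removes the term $\mu_1R$. Let $\tilde G=\Pi G\Pi\succeq0$. Since $\Pi\Delta=\Delta$, we get

$$\Sigma(\Pi D)_i^{\mathrm r}=\mu_2\Sigma S\Delta_i-a\mu_2^2\Sigma\langle\tilde G_{il}\Delta_l\rangle_l+F_i',\qquad|F_i'|\lesssim\frac1a+\chi_n.\tag{B.13}$$

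To verify the bound, note that $\Pi$ at most doubles a maximum over neurons. The terms in $F_i'$ are bounded as follows.

- The changes in $\mu_1(\tau_i)$ and $\mu_2(\tau_i)$ contribute $\tilde O(1/a)$.
- By (B.11), $|\kappa_i\Sigma u_i^{\mathrm r}|\lesssim\varepsilon(\zeta+\chi_n)$.
- The vectors $S(\bar u+v_i^0)^{\mathrm r}$, $T_i^{\mathrm r}$ and $T_i'$ are $\tilde O(1/a)$.
- By Lemma 6(2) and (B.4), $a|\langle G_{il}v_l^{0,\mathrm r}\rangle_l|\lesssim1/a$.
- The last two terms of (B.12) are $\tilde O(1/a)$.

Let $\Delta'=\Delta-\Pi N^{\mathrm r}$. Its increment is $\eta$ times (B.13). By (B.6), we may replace $\Delta$ with $\Delta'$ on the right side without changing the bound on $F'$.

Row $j$ of $\Delta'$ is multiplied at each step by
$$I+\eta\sigma_j\big(\mu_2s_jI-a\mu_2^2\tilde G/m\big).$$
This matrix is symmetric. Its spectrum lies in $[0,1+C\eta/\Lambda]$, because $\sigma_j<1/\Lambda$, $\tilde G\succeq0$ and $a\|\tilde G/m\|_{\rm op}\lesssim1$. Summing the forcing with (A.3) gives $\langle|\Delta_i'|^2\rangle^{1/2}\lesssim1/a$.

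By (B.4), the interaction term in (B.13) is therefore $\tilde O(1/a)$ for every $i$. Absorb it into the forcing and sum again, now for each neuron separately. This gives $|\Delta_i|\lesssim1/a=\varepsilon^{1/4}\zeta$ for $n\le n_*$.

Without the factor $\Sigma$, the same list gives $|(\Pi D)_i^{\mathrm r}|\lesssim\zeta+\chi_n$. Hence
$$|u_l^{0,\mathrm r}\cdot\Delta_{i,n}|\le|\Sigma u_l^0|\;\eta\sum_{n'<n}|(\Pi D)_{i,n'}^{\mathrm r}|+\tilde O(a^{-2})\lesssim\varepsilon\zeta=\varepsilon^{3/4}/a.$$
Thus (L2) holds at $n_*$.

### B.5. Fast-block bootstrap

Fix $j\le k$. By (B.1), (B.3), (B.4), (B.10) and (B.11), each of the following is $\tilde O((a^{-1/2}+\chi_n)Y_j)$:

- $(\mu_1(\tau_i)-\mu_1)R_j$;
- $\big(\kappa_i+(\mu_2(\tau_i)-\mu_2)s_j\big)u_{ij}$;
- $T_{ij}$;
- coordinate $j$ of the last two terms in (B.12).

By (B.1), this bound is $\tilde O((\varepsilon+\sqrt a\,\chi_n)\|V_j\|)$. The terms $\mu_1R_j$ and $\mu_2s_j\bar u_j$ either vanish or are removed by $\Pi$. By (B.3),
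$$a\langle G_{il}v_{lj}\rangle_l=a\sum_{j'\le k}\langle V_jV_{j'}\rangle v_{ij'}+\tilde O(\sqrt\varepsilon\,\|V_j\|).$$

Using (B.5) for $T_i'$, we conclude that

$$(\Pi D)_{\cdot j}=\mu_2\Big(s_jV_j-a\mu_2\sum_{j'\le k}\langle V_jV_{j'}\rangle V_{j'}+E_j\Big),\tag{B.14}$$

$$|E_j|_\infty\le\Big(Ck\Lambda^{3-C_1}+\tilde O(\sqrt\varepsilon+\sqrt a\,\chi_n)\Big)\|V_j\|.\tag{B.15}$$

Let $X_j(t)$ interpolate $V_{j,n}-(\Pi N_n)_{\cdot j}$ linearly between the times $\eta n$. On $[\eta n,\eta(n+1)]$, its derivative is $\sigma_j$ times (B.14). This derivative is $\tilde O(a^{3/2}\|V_j\|)$ in the sup norm. With (B.6), we get
$$|X_j(t)-V_{j,n}|_\infty\lesssim\varepsilon\|V_{j,n}\|.$$
Since $a\|V_{j'}\|^2\le C$, replacing every $V$ by $X(t)$ in (B.14) changes $E_j$ by $\tilde O(\varepsilon\|V_j\|)$ in the sup norm.

By (A.3), the $\tilde O$ term in (B.15) has time integral $\tilde O(\sqrt\varepsilon)$. By Lemma 6(1), the initial relative Gram error is $\tilde O(m^{-1/2})$. For large $C_0$, Lemma 7 therefore applies on $[0,\eta n_*]$ with
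$$\Xi=Ck\Lambda^{4-C_1},\qquad k^3\Xi\le C\Lambda^{-9}.$$

The initial ratio $|X_j|_\infty/\|X_j\|$ is at most $C\sqrt\Lambda$. Lemma 7 and (B.6) now give (L1) at $n_*$. They also give

$$\Big\|\big(a\mu_2\langle V_jV_{j'}\rangle\big)_{j,j'\le k}-\operatorname{diag}(q_1,\dots,q_k)\Big\|_F\le\Lambda^{-4}\qquad(n\le n_*).\tag{B.16}$$

### B.6. Proof of Theorem 1

All four conditions hold at $n_*$, so none fails before the horizon. The estimates above thus hold at every step with $t\le\Lambda$.

Let $\mathbf M=a\langle\mu_2(\tau_i)u_iu_i^\top\rangle$. The Hermite decomposition of the student is
$$\hat y=-e+(\ell-R)\cdot g+\tfrac12\big(g^\top\mathbf Mg-\operatorname{tr}\mathbf M\big)+P_{\ge3}\hat y.$$
We compare it with (3.1), degree by degree.

*Degree zero.* If $t\ge a^{-2}$, then $t/\delta\ge a$. So (B.8) gives $e\lesssim1/a$.

*Degree one.* By (B.10), $|R-R^*|\lesssim a^{-1/2}$. Also $|R_n^*-e^{-a\mu_1^2\Sigma t}\ell|\le C\eta a$.

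*Degree two.* Replacing $\mu_2(\tau_i)$ by $\mu_2$ changes $\mathbf M$ by a matrix whose squared Frobenius norm is $\tilde O(\langle G_{il}^2\rangle_{i,l})=\tilde O(a^{-2})$. After this replacement:

- the fast block is the Gram matrix in (B.16) plus $a\mu_2\bar u^{\mathrm f}(\bar u^{\mathrm f})^\top=\tilde O(1/a)$;
- the cross block is $\tilde O(\sqrt a\,\zeta)=\tilde O(\varepsilon^{3/4})$, by (B.1) and (B.2);
- the rest block has squared norm $a^2\mu_2^2\langle(u_i^{\mathrm r}\cdot u_l^{\mathrm r})^2\rangle_{i,l}\lesssim a^2/m+\varepsilon$, by (B.3).

Together with (A.2), these give $\|\mathbf M-\operatorname{diag}(q_j)\|_F\le\Lambda^{-4}+\tilde O(\sqrt\varepsilon)$.

*Higher degrees.* Lemma 5 gives $\|P_{\ge3}\hat y\|_{L^2}^2\lesssim a^2/m+1/a$.

For large $C_0$, these bounds add up to $\|\hat y_n-f_t\|_{L^2}\le\Lambda^{-3}$. The three main terms of (3.3) sum to $\|f_*-f_t\|_{L^2}^2\le C$, so (3.3) follows. The total failure probability is at most $2e^{-2\Lambda}\le e^{-\Lambda}$. ∎

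## Appendix C. Proof of Corollary 2

Let $J=(t/L)^{1/(\gamma+\beta)}\ge1$. The claimed rate is $J^{1-2\gamma}\ge\Lambda^{-2}$, so errors of size $O(\Lambda^{-3})$ are negligible. Also $e^{-L}=a\nu\lesssim1/a$.

Split the linear term of (3.3) at $\sigma_j=a^{-1/2}$. Since $t\ge1$, it is at most $Ce^{-c\sqrt a}+Ca^{-(2\gamma'-1)/(2\beta)}$. This is below $\Lambda^{-3}$ for large $C_0$.

For $s_j>0$, the logistic solution is
$$q_j(t)=\frac{s_j}{1+\big(s_j/q_j(0)-1\big)e^{-2\mu_2\sigma_js_jt}}.$$

*Upper bound.* For a small constant $c'$ and $j\le c'J$, we have $2\mu_2\sigma_js_jt\ge3L$ and $s_j/q_j(0)\le C\Lambda e^L\le e^{2L}$. Hence $|s_j-q_j|\le\max\{s_je^{-L},q_j(0)\}$. For every other $j$, we have $|s_j-q_j|\le\max\{s_j,q_j(0)\}$. Summing and using (A.2) gives $\sum_j(s_j-q_j)^2\le CJ^{1-2\gamma}$.

*Lower bound.* Take a large constant $C'$ and $C'J\le j\le2C'J$. The restriction on $t$ ensures that $j\le r$. For these indices, $2\mu_2\sigma_js_jt\le L/2$, so $q_j\le Ce^{-L/2}$. On the other hand $s_j\ge c/\Lambda$, so $q_j\le s_j/2$ for large $C_0$. These indices alone contribute at least $cJ^{1-2\gamma}$. ∎

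## Appendix D. Proof of Proposition 4

Condition on $g_2,\dots,g_d$. The teacher is then $s_1g_1^2/2$ plus a constant.

(i) The student takes values in an interval of length $2a\|\varphi\|_\infty$. Choose two compact intervals of $g_1$, each of positive length, whose images under $s_1g_1^2/2$ are at distance at least $2a\|\varphi\|_\infty+2$. The error is at least $1$ throughout one of them. Both have positive Gaussian measure, depending only on $a$, $\varphi$ and $s_1$.

(ii) The student is piecewise affine in $g_1$, with at most $m$ breakpoints. On an interval of length $\lambda$, the integrated squared distance from $s_1g_1^2/2$ to any affine function is at least $s_1^2\lambda^5/720$. The breakpoints cut $[-1,1]$ into at most $m+1$ intervals, and the Gaussian density is bounded below there. Convexity of $\lambda^5$ gives $\mathcal R\ge c(m+1)^{-4}$. ∎
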